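# Demand learning with limited price changes when non-buyers are unobserved

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study joint pricing and inventory control with backlogs when the firm sees how many customers buy, but not how many arrive. The arrival distribution and a scalar parameter of the purchase probability are unknown. We assume a smooth, well-separated customer response whose elasticity varies with the parameter, and a nondegenerate optimum. The number of arrivals has a known positive minimum that occurs with positive probability, a bounded second moment, and no fixed cap. For every fixed number $m\ge1$ of price changes, we determine the local minimax regret up to logarithmic factors. If at least half of the customers buy at the optimal price, the exponent $1/(m+1)$ known for observed arrivals remains attainable. Otherwise the exponent is strictly larger for every $m\ge2$, and regret is polynomial in the horizon even with unlimited price changes. The exponent is an explicit function of the purchase probabilities at the optimal price and at the lowest price. One algorithm attains it without knowing either probability.

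**KEYWORDS** Backlog inventory control; unobserved no-purchases; limited price changes; regret lower bounds

## 1. Introduction

A retailer who sells ten units may not know whether twelve shoppers or fifty considered the product. The two explanations can call for different prices. Price experiments can tell them apart, but many firms can run only a few.

Chen and Chao (2019) study a backlog system in which a random number of customers arrive in each period, and each buys with probability $r(p,z)$ at price $p$. For a well-separated response over $T$ periods, they obtain regret of order $T^{1/(m+1)}$ with $m$ price changes, and $\log T$ with logarithmically many. Their firm observes every arrival. They leave open the case in which non-buyers are invisible.

In this article we determine how far these rates extend to that case. We assume that the elasticity varies with $z$, that the optimum is nondegenerate, and that the smallest possible number of arrivals is a known $\ell\ge1$. Let $r^*$ and $r^l$ be the purchase probabilities at the optimal and the lowest price. Up to logarithmic factors, we prove the following.

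- If $r^*\ge1/2$, both rates are attainable from purchase counts alone.
- If $r^*<1/2$, the rate $T^{1/(m+1)}$ is unattainable for every $m\ge2$. A one-line recursion gives the correct exponent.
- If $r^*<1/2$ and price changes are unlimited, the optimal regret is $T^{\alpha_\infty}$, where
$$\alpha_\infty=\min\Big\{\frac{1-2r^*}{1-r^*},\ \frac{1-\theta}{2-\theta}\Big\},\qquad \theta=\frac{(2-1/r^l)^+}{1/r^*-1/r^l}.$$

The lower bounds allow randomized policies and data-dependent change dates. They hold in a shrinking neighborhood of every regular instance with an interior parameter. The hard instances have up to $O(\log^2T)$ arrivals in a period. The results therefore concern guarantees that do not rely on a fixed cap on arrivals.

### 1.1. Comparisons with the literature

Broder and Rusmevichientong (2012) establish the $\log T$ rate for well-separated demand and the $\sqrt T$ rate for general parametric demand. Limited price changes are studied by Broder (2011), Cheung et al. (2017), and Chen and Chao (2019). Chen et al. (2020) obtain $T^{1/(m+1)}$ for well-separated parametric demand censored by stockouts. In our setting the unknown arrival distribution can nearly imitate a change in $z$, so separation of the individual response does not carry over to the observed counts.

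Estimation with unobserved no-purchases is studied by Talluri (2009) and Abdallah and Vulcano (2021), among others. Canceling market size by taking ratios of sales is a familiar idea there, and we use it as well. We are not aware of an earlier regret characterization for the present problem.

Our analytic tools come from lossy population recovery (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). That work estimates a probability from data erased at one known rate, and finds an elbow at rate $1/2$. We borrow its use of the three-lines theorem on tangent discs, and the exponential test function of Polyanskiy et al. Here the erasure rate is itself unknown, and the firm changes it through costly decisions. Samples at different prices turn out to be complementary, which produces the quantity $\theta$.

We also use two established lower-bound ideas. One is bounding information by regret (Broder and Rusmevichientong, 2012). The other is forcing successive switches by successive deadlines (Gao et al., 2019; Simchi-Levi and Xu, 2019).

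### 1.2. Structure of this article

Section 2 gives the model. Section 3 states the algorithm and the regret bounds. Section 4 evaluates the exponents, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model formulation

In period $t=1,\dots,T$ the firm chooses a price $p_t\in\mathcal P=[p^l,p^h]\subset(0,\infty)$. It also chooses an order-up-to level $y_t$ from a set $\mathcal Y=\{y^l,\dots,y^h\}$ of consecutive nonnegative integers. The level cannot be below the stock carried over, and initial stock is zero.

Then $D_t$ customers arrive, where the $D_t$ are independent with common law $w$ and mean $\mu$. Each buys independently with probability $r(p_t,z)$, where $z$ lies in a compact interval $\mathcal Z$. The number of buyers is the binomial variable $S_t=B(D_t,r(p_t,z))$. Unmet demand is backlogged. **The firm observes $S_t$ but not $D_t$.**

We call $I=(z,w)$ an instance. With holding and backlog costs $h,b\ge0$, the one-period profit is
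$$G_I(p,y)=\mathbb E\big[pS-h(y-S)^+-b(S-y)^+\big],\qquad S=B(D,r(p,z)).$$
Let $(p^*,y^*)$ maximize it. The regret of a possibly randomized policy is
$$R_I(T)=\mathbb E\sum_{t=1}^T\big[G_I(p^*,y^*)-G_I(p_t,y_t)\big].$$
A limit on price changes must hold on every sample path.

The known function $r$ is three times continuously differentiable and nonincreasing in $p$. On $\mathcal P\times\mathcal Z$ it satisfies
$$0<\underline r\le r\le\bar r<1,\qquad \partial_zr\ne0,\qquad \partial_p\partial_z\log r\ne0. \tag{1}$$
The first two conditions express well-separation. The third says that $z$ affects the price elasticity. The logit, linear and exponential examples of Chen and Chao (2019, Section 3.1) satisfy all three.

Fix a known integer $\ell\ge1$ and a number $\nu>0$. The class $\mathcal C_\nu$ of *regular* instances is defined by two conditions.

(i) The law $w$ has finite support in $\{\ell,\ell+1,\dots\}$, with $w_\ell\ge\nu$ and $\mathbb ED^2\le1/\nu$.

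(ii) We have $p^*\in[p^l+\nu,p^h-\nu]$, and for all $p,y$,
$$G_I(p^*,y^*)-G_I(p,y)\ge\nu\big[(p-p^*)^2+\mathbf 1\{y\ne y^*\}\big]. \tag{2}$$

Condition (ii) holds for some $\nu$ whenever the maximizer is unique, its price is interior, and the second price derivative there is negative.

Write $L=\log T$ and $N=\lceil10L^2/\underline r^2\rceil$, and let
$$\operatorname{dist}\big((z,w),(z',w')\big)=|z-z'|+\sum_n(1+n^2)|w_n-w'_n|.$$
The neighborhood $\mathcal N_T(I^0)$ consists of the instances supported on $\{\ell,\dots,N\}$ within distance $1/L$ of $I^0$. The *local minimax regret* at $I^0$ is the smallest worst-case regret over this neighborhood. The policy may know $I^0$.

## 3. Learning algorithms and their regrets

For a regular instance, let $r^*=r(p^*,z)$ and $r^l=r(p^l,z)$. The corresponding odds against a purchase are
$$a=\frac{1-r^*}{r^*},\qquad a_0=\frac{1-r^l}{r^l}.$$
Lemma 1 shows that $a>a_0$. Put
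$$\gamma_0=\min\{1,1/a_0\},\qquad \gamma=\min\{1,1/a\},\qquad \theta=\min\Big\{1,\frac{(1-a_0)^+}{a-a_0}\Big\},$$
$$\phi(\xi)=\max\{\gamma\xi,\ 1+\theta(\xi-1)\}.$$
The regret exponents are given by
$$\xi_0=1,\qquad \xi_1=1+\gamma_0,\qquad \xi_{i+1}=1+\phi(\xi_i)\ \ (i\ge1),\qquad \alpha_m(I)=1/\xi_m. \tag{3}$$

Since $\xi_0<\xi_1\le2\le\xi_2$ and $\phi$ is increasing, the sequence $\xi_i$ is nondecreasing. If $r^*\ge1/2$, then $\gamma_0=\gamma=\theta=1$ and $\alpha_m=1/(m+1)$. If $r^*<1/2$, then $\phi(\xi)<\xi$ for $\xi>1$, so $\alpha_m>1/(m+1)$ for $m\ge2$.

### 3.1. A given number of price changes

Let $x\circ w$ denote the law of $B(D,x)$. Consider a stage of $n$ periods at price $p$. Let $\hat q$ be the empirical law of its purchase counts, and let $\hat s$ be the average of $\min\{S_t,\sqrt{n/L}\}$. An instance $(z',w')$ with mean arrivals $\mu'$ *fits* the stage if
$$\|r(p,z')\circ w'-\hat q\|_1+|r(p,z')\mu'-\hat s|\le C_0\sqrt{L/n}.$$
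Here $C_0\ge1$ is a sufficiently large constant depending only on $\nu$.

**Algorithm I**

**Step 1: Calibration.** In stage 0, use $(p^l,y^l)$ for $n_0=\lceil L^{2(\ell+3)/\underline r}\rceil$ periods. Choose an instance in $\mathcal C_\nu$ that fits this stage, and compute its sequence $\hat\xi_i$ from (3). Set
$$n_i=\big\lceil T^{\hat\xi_{i-1}/\hat\xi_m}\big\rceil,\qquad i=1,\dots,m+1.$$

**Step 2: Exploration.** In stage 1, keep $(p^l,y^l)$ for $n_1$ more periods.

**Step 3: Estimation and optimization.** After stage $i=1,\dots,m$, choose $\hat I_i\in\mathcal C_\nu$ that fits all of stages $0,\dots,i$. Use its optimal price and order-up-to level during the $n_{i+1}$ periods of stage $i+1$. Order nothing when stock exceeds that level.

If no instance fits, the algorithm uses a fixed member of $\mathcal C_\nu$. It stops at period $T$. Since $n_{m+1}=T$, it covers the horizon with at most $m$ price changes. We make no claim about its running time.

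**Theorem 1.** *There are constants $C,K$, depending only on the known model data and $\nu$, such that for all $T\ge3$, $1\le m\le\log T$ and $I\in\mathcal C_\nu$, Algorithm I satisfies*
$$R_I(T)\le C(\log T)^K\,T^{\alpha_m(I)}.$$

The recursion has the following interpretation. A smaller market with a higher purchase probability can reproduce the purchase counts at one price. Such a market would sometimes have fewer than $\ell$ arrivals, so the firm must test for that event through thinned data.

With $n$ observations near $p^*$, this test gives squared error about $n^{-\gamma}$. Combining them with $R$ observations at $p^l$ gives about $R^{-(1-\theta)}n^{-\theta}$. Thus $R^\xi$ observations give squared error $R^{-\phi(\xi)}$, and the next price can be held for $R^{1+\phi(\xi)}$ periods at regret $R$. The next theorem shows that no other use of the price changes does better.

**Theorem 2.** *Fix $m\ge1$ and $I^0=(z^0,w^0)\in\mathcal C_\nu$ with $z^0$ in the interior of $\mathcal Z$. There are $K,T_0$ such that, for $T\ge T_0$, every policy with at most $m$ price changes satisfies*
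$$\sup_{I\in\mathcal N_T(I^0)}R_I(T)\ge(\log T)^{-K}\,T^{\alpha_m(I^0)}.$$

For large $T$, Lemma 1 gives $\mathcal N_T(I^0)\subset\mathcal C_{\nu/2}$, and $\alpha_m$ varies by $O(1/L)$ on this neighborhood. Hence Theorems 1 and 2 match up to logarithmic factors.

### 3.2. Unlimited price changes

Define
$$\alpha_\infty(I)=\min\Big\{1-\gamma,\ \frac{1-\theta}{2-\theta}\Big\}.$$

**Theorem 3.** *(a) With $m=\lfloor\log T\rfloor$, Algorithm I has regret at most $C(\log T)^KT^{\alpha_\infty(I)}$ for every $I\in\mathcal C_\nu$.*

*(b) Let $I^0$ be as in Theorem 2, with $r^*<1/2$. There are $K,T_0$ such that, for $T\ge T_0$, every policy has regret at least $(\log T)^{-K}T^{\alpha_\infty(I^0)}$ on some instance in $\mathcal N_T(I^0)$, however often it changes price.*

The exponent is zero exactly when $r^*\ge1/2$. It equals $1/2$ exactly when $r^*\le1/3$ and $r^l\le1/2$. In all other cases it lies strictly between these values. In particular, one feasible price at which most customers buy is enough to beat $\sqrt T$, however small $r^*$ is.

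### 3.3. Periods without customers

The positive minimum is essential for beating $\sqrt T$. For the next theorem only, take $\ell=0$ and replace $w_\ell\ge\nu$ by $\mu\ge\nu$ in the definition of $\mathcal C_\nu$.

**Theorem 4.** *If $\ell=0$, a policy with two price changes has regret $O(\sqrt T\log T)$ uniformly on $\mathcal C_\nu$. For every $I^0\in\mathcal C_\nu$ with interior $z^0$, every policy has worst-case regret $\Omega(\sqrt T)$ on $\mathcal N_T(I^0)$.*

## 4. A numerical illustration

Table 1 evaluates the formulas exactly. Its first row also gives the exponents of Chen and Chao (2019) for observed arrivals.

**Table 1.** Optimal regret exponents for $\ell\ge1$.

| $r^*$ | $r^l$ | $m=1$ | $m=2$ | $m=3$ | Unlimited |
|---|---|---|---|---|---|
| $\ge1/2$ | $>r^*$ | 1/2 | 1/3 | 1/4 | 0 |
| 2/5 | 4/5 | 1/2 | 5/13 | 25/74 | 2/7 |
| 2/5 | 1/2 | 1/2 | 3/7 | 9/23 | 1/3 |
| 1/4 | 4/5 | 1/2 | 11/25 | 121/284 | 8/19 |
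| 1/4 | 1/3 | 2/3 | 1/2 | 1/2 | 1/2 |

For a concrete response, take $r(p,z)=e^{-zp}$ with $\mathcal P=[1/2,2]$, $\mathcal Z=[1,2]$ and $z^0=6/5$. Use a single stock level and $h=b=0$. Then $r^*=1/e$, and
$$\alpha_\infty=\frac{e-2}{e-1}\approx0.418.$$

## 5. Conclusion

Under the conditions of Section 2, the well-separated regret exponents all survive the loss of arrival data exactly when at least half of the customers buy at the optimal price. Below that threshold, recursion (3) gives the value of each further price change.

We have not determined the logarithmic factors. The lower bounds of Theorems 2 and 3 also do not cover a cap $d^h$ on arrivals that stays fixed as $T$ grows. They do imply that a uniform guarantee with a smaller exponent needs a constant of at least $\exp(c\sqrt{d^h})$, as follows by taking $d^h=N$. Vector parameters and lost sales remain open.

## Appendix

Throughout, $T$ is large; smaller horizons are absorbed into the constants of the upper bounds. Positive constants $c,C$ depend on the known model data and $\nu$. In the lower bounds they may also depend on $I^0$ and $m$, but never on $T$ or the policy. Reversing the sign of $z$ if necessary, we assume $\partial_zr>0$.

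### A.1. Preliminaries

Let $W(s)=\sum_nw_ns^n$. The generating function of $x\circ w$ is $W(1-x+xs)$. Define
$$\Delta_x=\{s\in\mathbb C:|s-(1-x)|\le x\},\qquad \zeta(s)=\frac{1+s}{1-s}.$$
The discs $\Delta_x$ increase with $x$, and $\Delta_1$ is the unit disc. The map $\zeta$ takes $\Delta_x\setminus\{1\}$ onto the half-plane $\operatorname{Re}\zeta\ge(1-x)/x$.

For any $z$ and any finitely supported law $w$ on the nonnegative integers, with $x=r(p,z)$,
$$G_{(z,w)}(p,y)=(p-b)\mu x+by-(h+b)H_y(x), \tag{4}$$
$$H_y(x)=\mathbb E\big(y-B(D,x)\big)^+=\sum_{j<y}(y-j)\frac{x^j}{j!}W^{(j)}(1-x). \tag{5}$$

Let $\|G\|$ be the largest absolute value of $G$, $\partial_pG$ and $\partial_p^2G$ on $\mathcal P\times\mathcal Y$. Let $\Omega(z)=\Delta_{r(p^l,z)/(1+\bar r)}$. On this disc $\operatorname{Re}\zeta\ge\max\{1/\bar r,a_0\}$.

**Lemma 1.**

*(a) For two such pairs with bounded means, and for either $i\in\{1,2\}$,*
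$$\|G_{(z_1,w_1)}-G_{(z_2,w_2)}\|\le C\Big(|z_1-z_2|+|\mu_1-\mu_2|+\sup_{\Omega(z_i)}|W_1-W_2|\Big).$$

*(b) Let $I\in\mathcal C_\nu$ and $\epsilon=\|G_I-G_J\|<\nu/2$. Every maximizer $(p,y)$ of $G_J$ has $y=y^*$ and $|p-p^*|\le\epsilon/\nu$. Its loss under $I$ is at most $\epsilon^2/\nu$.*

*(c) On $\mathcal C_\nu$, we have $-\partial_pr(p^*,z)\ge c$ and $a-a_0\ge c$.*

*(d) Let $I^0\in\mathcal C_\nu$. Every $I\in\mathcal N_T(I^0)$ belongs to $\mathcal C_{\nu/2}$, has the same optimal level $y^*$ as $I^0$, and satisfies $|p^*(I)-p^*(I^0)|\le C/L$. Moreover, $G_I(\cdot,y^*)$ is strictly concave on a fixed interval around $p^*(I^0)$.*

*Proof.* (a) The points $1-r(p,z_i)$ lie inside $\Omega(z_i)$, at distance at least $c$ from its boundary. First change the arrival law at parameter $z_i$, using Cauchy's estimates for $W_1-W_2$ in (5). Then change the parameter, using Cauchy's estimates and $|W|\le1$ on the unit disc.

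(b) The loss is at most $(G_I-G_J)(p^*,y^*)-(G_I-G_J)(p,y)\le2\epsilon$. So $y=y^*$ by (2). The same difference is then at most $\epsilon|p-p^*|$, and (2) gives both bounds.

(c) The first-order condition is $\mu r+\partial_pr\,[(p^*-b)\mu-(h+b)H'_{y^*}(r)]=0$. Since $|H'_y|\le\mu$, we get $-\partial_pr\ge c$ at $p^*$. The second claim follows from monotonicity, the bound on $\partial_p^2r$, and $p^*-p^l\ge\nu$.

(d) By (a), $\|G_I-G_{I^0}\|\le C/L$, so (b) locates the optimum. By (2), $\partial_p^2G_{I^0}\le-2\nu$ at its optimum. Hence $\partial_p^2G_I(\cdot,y^*)\le-\nu$ on a fixed interval, which gives (2) with $\nu/2$ there. For all other decisions the right side of (2) is bounded away from zero, and both sides move by $O(1/L)$. The remaining conditions follow from the definition of dist. ∎

### A.2. Proof of Theorem 1

For $I=(z,w)$ and $J=(z',w')$, put
$$d_p=\|r(p,z)\circ w-r(p,z')\circ w'\|_1+|r(p,z)\mu-r(p,z')\mu'|,$$
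$$\operatorname{err}(I,J)=|z-z'|+\|G_I-G_J\|.$$
Let $a(p)=1/r(p,z)-1$. Define $\gamma(p)$ and $\theta(p)$ by substituting $a(p)$ for $a$.

**Lemma 2.** *Let $I,J\in\mathcal C_\nu$, $\Lambda\ge1$ and $1/T\le\eta\le\eta_0\le1$.*

*(a) If $d_p\le\Lambda\eta$, then $\operatorname{err}(I,J)\le C\Lambda L^{\ell-1}\eta^{\gamma(p)}$.*

*(b) If also $d_{p^l}\le\Lambda\eta_0$ and $a(p)-a_0\ge(a-a_0)/2$, then*
$$\operatorname{err}(I,J)\le C\Lambda L^{\ell-1}\eta_0^{1-\theta(p)}\eta^{\theta(p)}.$$

*Proof.* Label the two instances so that $z_1\ge z_2$. Set
$$\rho=\frac{r(p,z_2)}{r(p,z_1)}\in[\underline r,1],\qquad F(s)=W_1(s)-W_2(1-\rho+\rho s).$$
For $t\ge0$, let $M(t)$ be the supremum of $|F|$ on $\{\operatorname{Re}\zeta\ge t\}$. It is nonincreasing, and by the maximum principle it equals the supremum on $\{\operatorname{Re}\zeta=t\}$.

Hadamard's three-lines theorem states that the supremum on vertical lines of a bounded analytic function on a closed strip is log-convex. So $M$ is log-convex. Also $|F|\le d_p$ on $\Delta_{r(p,z_1)}\supset\Delta_{r(p,z)}$. Therefore
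$$M(0)\le2,\qquad M(a(p))\le\Lambda\eta. \tag{6}$$

We have $|z_1-z_2|\le C(1-\rho)$ and $|\mu_1-\rho\mu_2|\le d_p/\underline r$. On the unit disc, $|W_1-W_2|\le|F|+2\mu_2(1-\rho)$. Lemma 1(a) gives
$$\operatorname{err}(I,J)\le C\big[1-\rho+d_p+M(\max\{1,a_0\})\big]. \tag{7}$$

The coefficient of $s^{\ell-1}$ in $F$ is $-\mathbb P(B(D_2,\rho)=\ell-1)$, where $D_2$ has law $w_2$. Its magnitude is at least $\nu\rho^{\ell-1}(1-\rho)$. On the circle $|s|=1/(2L)$ we have $\operatorname{Re}\zeta\ge1-1/L$. Cauchy's estimate gives
$$1-\rho\le CL^{\ell-1}M(1-1/L). \tag{8}$$

(a) By (6) and log-convexity, $M(1-1/L)\le2\Lambda\eta^{\gamma(p)-C/L}$. Since $\eta^{-1/L}\le e$, the claim follows from (7) and (8).

(b) Define $\rho_0$ and $F_0$ in the same way at price $p^l$. Both $\rho\mu_2$ and $\rho_0\mu_2$ are within $C\Lambda\eta_0$ of $\mu_1$, so $|\rho-\rho_0|\le C\Lambda\eta_0$. On the unit disc, $|F-F_0|\le2\mu_2|\rho-\rho_0|$. Hence
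$$M(a_0)\le C\Lambda\eta_0. \tag{9}$$
By Lemma 1(c), $a(p)-a_0\ge c$, and so $p-p^l\ge c$. The last condition in (1) then gives $|\log\rho-\log\rho_0|\ge c|z_1-z_2|$. Thus $1-\rho\le C|z_1-z_2|\le C\Lambda\eta_0$, and (7) and (9) yield
$$\operatorname{err}(I,J)\le C\Lambda\eta_0. \tag{10}$$

If $a_0>1-1/L$, then $\theta(p)\le C/L$, and (10) proves the claim. Otherwise apply log-convexity between $a_0$ and $a(p)$, or monotonicity if $a(p)\le1-1/L$. This gives
$$M(1-1/L)\le C\Lambda\eta_0^{1-\vartheta}\eta^{\vartheta},\qquad \vartheta=\min\Big\{1,\frac{1-1/L-a_0}{a(p)-a_0}\Big\}\ge\theta(p)-\frac CL.$$
Now use (7) and (8). ∎

*The true instance fits every stage.* Given the past, a stage has a fixed length $n$ and i.i.d. counts with some law $q$, where $\mathbb ES^2\le1/\nu$. By Cauchy–Schwarz,
$$\mathbb E\|\hat q-q\|_1\le\sum_j\sqrt{q_j/n}\le C/\sqrt n.$$
Truncation biases $\hat s$ by at most $\nu^{-1}\sqrt{L/n}$. Apply the bounded-differences inequality to $\|\hat q-q\|_1$ and Bernstein's inequality to $\hat s$. For large $C_0$, the true instance fails to fit with probability at most $3T^{-3}$.

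Losses per period are bounded, so these failures contribute $O(1)$ to regret. Assume from now on that none occurs. Lemma 2 then applies to every fitted instance, with $\Lambda=2C_0\sqrt L$ and $\eta=n^{-1/2}$.

*Calibration.* Since $\gamma_0\ge\underline r$, Lemma 2(a) shows that every regular instance fitting stage 0 has error at most $CL^{-3}$. Its optimal level is $y^*$, and its optimal price is within $CL^{-3}$ of $p^*$. The target level therefore moves only from $y^l$ to $y^*$, and carry-over stock never exceeds it.

By Lemma 1(c), the estimates of $\gamma_0,\gamma,\theta$ are also accurate to $CL^{-3}$. The function $\phi$ is 1-Lipschitz and $\xi_i\le i+1$. Induction gives $|\hat\xi_i-\xi_i|\le Cm^2L^{-3}\le C/L$. With $R=T^{1/\xi_m}$, it follows that $n_i$ is within a constant factor of $R^{\xi_{i-1}}$.

*Regret.* Lemma 2(a) gives $\operatorname{err}(I,\hat I_1)^2\le CL^{2\ell-1}R^{-\gamma_0}$. For $i\ge2$, the price in stage $i$ is within $CL^{-3}$ of $p^*$. Applying both parts of Lemma 2 to stages $i$ and 1 gives
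$$\operatorname{err}(I,\hat I_i)^2\le CL^{2\ell-1}\min\big\{R^{-\gamma\xi_{i-1}},\ R^{-(1-\theta)-\theta\xi_{i-1}}\big\}.$$
In both cases the bound equals $CL^{2\ell-1}R^{1-\xi_i}$. By Lemma 1(b), stage $i+1$ costs at most $CL^{2\ell-1}R$. The total regret is at most $C(n_0+R+mL^{2\ell-1}R)$. ∎

### A.3. Construction of hard instances

Fix $I^0$ and write $\mathcal N_T=\mathcal N_T(I^0)$. In the lower-bound proofs, $a,a_0,\gamma_0,\theta,\phi$ and $\xi_i$ are those of $I^0$.

Let $\kappa=N^{-4}$. Define $\bar I=(z^0,\bar w)$ by
$$\bar w_n=\big(1-(N-\ell+1)\kappa\big)w^0_n+\kappa,\qquad \ell\le n\le N.$$
Then $\operatorname{dist}(\bar I,I^0)=O(L^{-2})$. So every instance supported on $\{\ell,\dots,N\}$ within distance $\kappa$ of $\bar I$ is in $\mathcal N_T$.

Call such an instance *padded* if its distance from $\bar I$ is at most $\kappa/2$. It then has $w_n\ge\kappa/2$ for $\ell\le n\le N$. Each construction below moves an instance by at most $\kappa/L$. A bounded number of moves from $\bar I$ therefore produces only padded instances.

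The first lemma measures the effect of raising $z$ while thinning the market.

**Lemma 3.** *Let $I=(z,w)\in\mathcal N_T$ have optimum $(p^*,y^*)$. Put $r^*=r(p^*,z)$, $\psi(p)=\partial_z\log r(p,z)$ and $\omega^*=\partial_p\log r(p^*,z)$. For small $\epsilon,u\ge0$,*
$$\partial_pG_{(z+\epsilon,\,e^{-u}\circ w)}(p^*,y^*)=A_1\epsilon+A_2\big(\psi(p^*)\epsilon-u\big)+O(\epsilon^2+u^2),$$
*where*
$$A_1=-\mu r^*\psi'(p^*)/\omega^*,\qquad A_2=-\omega^*(h+b)(r^*)^2H''_{y^*}(r^*).$$
*Moreover, $c\le|A_1|\le C$ and $|A_2|\le C$.*

*Proof.* Let $x=e^{-u}r(p^*,z+\epsilon)$ and $\omega=\partial_p\log r(p^*,z+\epsilon)$. By (4), with $\mu$ and $H$ taken from $w$, the derivative equals
$$x\big\{\mu+\omega\,[(p^*-b)\mu-(h+b)H'_{y^*}(x)]\big\}.$$
It vanishes at $\epsilon=u=0$, so the square bracket there equals $-\mu/\omega^*$. Up to second-order terms, $\omega=\omega^*+\psi'(p^*)\epsilon$ and $x=r^*(1+\psi(p^*)\epsilon-u)$. Substitution gives the expansion. The bounds follow from (1), Lemma 1(c), and Cauchy's estimates in (5). ∎

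Thinning puts mass below $\ell$, which is not allowed. The next lemma removes that mass while barely changing the counts at low purchase probabilities.

**Lemma 4.** *There is a constant $k_*\ge10$ with the following property. Let $(z,w)$ be padded, $1\le\lambda\le L$, and $0\le u\le e^{-\lambda}L^{-k_*}$. There is a law $w^u$ on $\{\ell,\dots,N\}$, continuous in $u$, such that:*

*(a) $\sum_n(1+n^2)|w^u_n-w_n|\le\kappa/(2L)$;*

*(b) $\|G_{(z',w^u)}-G_{(z',\,e^{-u}\circ w)}\|\le Cue^{-c\lambda}$ for all $z'\in\mathcal Z$;*

*(c) $\operatorname{KL}\big(x\circ w^u\,\big\|\,(xe^{-u})\circ w\big)\le L^Cu^2e^{-2\lambda(1/x-2)}$ for $x\in[\underline r,\bar r]$.*

*Proof.* Let $\tilde W$ be the generating function of $e^{-u}\circ w$, and let $V$ be its part of degree below $\ell$. The coefficients of $V$ sum to at most $\ell u$, since one of the first $\ell$ customers must have been removed.

Put $\varrho=1-1/L$ and
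$$g(s)=\exp\{-\lambda(\zeta(\varrho s)-1)\}.$$
We have $|g|\le e^\lambda$ on $|s|<1/\varrho$, so the $n$th Taylor coefficient of $g$ has magnitude at most $e^\lambda\varrho^n$. Let $g_d$ be its Taylor polynomial of degree $d=\lceil4L^2/\underline r\rceil$. On the unit disc,
$$|g-g_d|\le Le^{L-d/L}\le e^{-2L/\underline r}.$$
For $x\in[\underline r/2,1]$ we have $\varrho\Delta_x\subset\Delta_{x'}$, where $x'=1-\varrho(1-x)\le x+1/L$. Hence $\operatorname{Re}\zeta(\varrho s)-1\ge1/x-2-C/L$ on $\Delta_x$. It follows that $|g_d|\le Ce^{-\lambda(1/x-2)}$ there.

Let $P$ be the Taylor polynomial of degree $\ell-1$ of $V(s)/((1-s)^2g(s))$. This function is bounded by $Cu$ on $|s|\le1/(2\lambda)$, so the coefficients of $P$ have magnitude at most $Cu\lambda^{\ell-1}$. Set $f=(1-s)^2Pg_d$. Then
$$\sup_{\Delta_x}|f|\le Cu\lambda^{\ell-1}e^{-\lambda(1/x-2)},\qquad \underline r/2\le x\le1. \tag{11}$$

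Define $w^u$ by the generating function $\tilde W-f$. The polynomial $f$ agrees with $\tilde W$ in degrees below $\ell$, has degree at most $d+\ell+1\le N$, and has a double zero at 1. So $w^u$ is supported on $\{\ell,\dots,N\}$, has total mass one, and has the mean of $e^{-u}\circ w$.

(a) Use $\|e^{-u}\circ w-w\|_1\le2\mu u$, and bound the coefficients of $f$ by (11) at $x=1$. The sum in (a) is at most $L^Cue^\lambda$, which suffices when $k_*$ is large. Since $w$ is padded, this also shows that $w^u$ is nonnegative.

(b) Apply Lemma 1(a) and (11). The radius $x$ of $\Omega(z')$ satisfies $x\ge\underline r/2$ and $1/x-2\ge1/\bar r-1>0$.

(c) The two laws differ by the coefficients of $f(1-x+xs)$. These vanish above degree $d+\ell+1$. By Parseval's identity, their squares sum to at most $\sup_{\Delta_x}|f|^2$.

We claim that the second law gives mass at least $c\kappa/N$ to every $j\le d+\ell+1$. Put $\tilde x=xe^{-u}\in[\underline r/2,\bar r]$. There is an integer $0\le n<(j+1)/\tilde x\le N$ with $\lfloor(n+1)\tilde x\rfloor=j$. Then $j$ is a mode of $B(n,\tilde x)$ and has probability at least $1/(n+1)$. If $n\ge\ell$, use $w_n\ge\kappa/2$. If $n<\ell$, then $j<\ell$, and we use $w_\ell\,\mathbb P(B(\ell,\tilde x)=j)\ge c$.

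Part (c) now follows from $\operatorname{KL}\le\chi^2$ and (11). ∎

Given a padded $I=(z,w)$ with optimal price $p^*$, and a small $\epsilon>0$, define
$$u(p)=\log r(p,z+\epsilon)-\log r(p,z)=\psi(p)\epsilon+O(\epsilon^2).$$
Then $0<u(p)\le C\epsilon$ and $|u(p)-u(p^*)|\le C\epsilon|p-p^*|$.

For $\log L\le\lambda\le L$ and $\epsilon\le e^{-\lambda}L^{-k_*-1}$, let
$$\tilde I=\big(z+\epsilon,\ e^{-u(p^*)}\circ w\big),\qquad J=\big(z+\epsilon,\ w^{u(p^*)}\big). \tag{12}$$
The pair $\tilde I$ violates the minimum on arrivals and serves only for comparison. The instance $J$ is within $\kappa/L$ of $I$. Lemmas 3 and 4(b) give $\partial_pG_J(p^*,y^*)=A_1\epsilon+o(\epsilon)$. Since $\partial_p^2G_J$ is bounded,
$$|p^*(J)-p^*(I)|\ge c\epsilon. \tag{13}$$

Let $\mathbb P_I^t$ be the law of the policy's internal randomness and its first $t$ observations. These data determine all prices through period $t+1$.

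At price $p$, the counts under $I$ and $\tilde I$ are thinnings of $w$ at probabilities that differ by $O(\epsilon|p-p^*|)$. Revealing $D$ bounds their divergence by $\mu$ times a Bernoulli divergence. The chain rule and (2) give
$$\operatorname{KL}(\mathbb P_I^t\,\|\,\mathbb P_{\tilde I}^t)\le C\epsilon^2R_I(T). \tag{14}$$

**Lemma 5.** *Fix $\xi\ge1$ and $k\ge0$. Suppose that $1\le R\le T^{1/\xi}$ and that a policy has regret at most $R$ throughout $\mathcal N_T$. There is a constant $k'$ such that every padded $I$ has an instance $J\in\mathcal N_T$ within distance $\kappa/L$ satisfying*
$$|p^*(I)-p^*(J)|^2\ge4R^{-\phi(\xi)}L^{-k'},$$
$$\operatorname{TV}(\mathbb P_I^t,\mathbb P_J^t)\le1/L\qquad\text{for }t\le\min\{T,R^\xi L^k\}.$$

*Proof.* Write $\phi=\phi(\xi)\in[1,\xi]$. We first find $\sigma\in[0,\phi]$ with
$$\phi+\sigma(a-1)=\xi,\qquad \phi+\sigma(a_0-1)\ge1. \tag{15}$$
If $a\le1$, then $\phi=\xi$ and we take $\sigma=0$.

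If $a>1$, take $\sigma=(\xi-\phi)/(a-1)$. Then $\sigma\le\phi$ because $\phi\ge\xi/a$. The inequality in (15) is immediate when $a_0\ge1$. When $a_0<1$, we have $1=(1-\theta)a_0+\theta a$ with $\theta<1$. The affine function $v\mapsto\phi+\sigma(v-1)$ equals $\xi$ at $a$ and is at least $1-\theta+\theta\xi$ at 1. So it is at least 1 at $a_0$.

Now use (12) with
$$\epsilon=R^{-\phi/2}L^{-j},\qquad \lambda=\tfrac{\sigma}{2}\log R+\log L,$$
where $j$ is a large constant. These values are admissible because $\sigma\le\phi\le\xi$. Inequality (13) gives the price separation, and (14) gives $\operatorname{KL}(\mathbb P_I^t\|\mathbb P_{\tilde I}^t)\le CL^{-2j}$.

Next compare $J$ with $\tilde I$. Put $a_J(p)=1/r(p,z+\epsilon)-1$. By Lemma 4(c), one period at price $p$ contributes divergence at most
$$L^{C-2j}R^{-\phi-\sigma(a_J(p)-1)},$$
with $C$ independent of $j$. Note that $R^{\sigma/L}\le e$. There are two kinds of periods.

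- If $|p-p^*(J)|\le1/L$, then $a_J(p)\ge a-C/L$. By (15), the contribution is at most $L^{C-2j}R^{-\xi}$. There are at most $R^\xi L^k$ such periods.
- Otherwise $a_J(p)\ge a_0-C/L$, and the contribution is at most $L^{C-2j}/R$. By (2), the expected number of such periods under $J$ is at most $CL^2R$.

Thus $\operatorname{KL}(\mathbb P_J^t\|\mathbb P_{\tilde I}^t)\le L^{C+k-2j}$. For large $j$, Pinsker's inequality and the triangle inequality finish the proof. ∎

### A.4. Proof of Theorem 3

If $r^*<1/2$, then $1+\phi$ is the maximum of two affine maps with slopes below one. Its unique fixed point is
$$\xi_\infty=\max\Big\{\frac1{1-\gamma},\ \frac{2-\theta}{1-\theta}\Big\}=\frac1{\alpha_\infty}.$$
Since $\xi_1\le2\le\xi_\infty$, every $\xi_i$ is at most $\xi_\infty$.

(a) By Theorem 1, it suffices to show that $\alpha_m\le\alpha_\infty+1/m$. This is clear when $r^*\ge1/2$. Otherwise, $\phi(\xi)/\xi$ is nonincreasing, so $\xi_{i+1}\ge1+(1-\alpha_\infty)\xi_i$ for $i\ge1$. Using $(1-\alpha)^m\le1/(1+m\alpha)$, we obtain
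$$\xi_m\ge\sum_{j=0}^{m-1}(1-\alpha_\infty)^j\ge\frac{m}{1+m\alpha_\infty}.$$

(b) Suppose that $I,J\in\mathcal N_T$ have optimal prices at least $2\delta$ apart, and that $\operatorname{TV}(\mathbb P_I^T,\mathbb P_J^T)\le1/2$. On every path, one of the two optima is at distance at least $\delta$ from at least half of the posted prices. Under one of the two instances, the corresponding event has probability at least $1/4$. Hence
$$\max\{R_I(T),R_J(T)\}\ge cT\delta^2. \tag{16}$$

Let $R=T^{1/\xi_\infty}$. If regret exceeds $R$ somewhere in $\mathcal N_T$, we are done. Otherwise apply Lemma 5 to $\bar I$ with $\xi=\xi_\infty$ and $k=0$. Then (16) gives regret at least $cR^{\xi_\infty-\phi(\xi_\infty)}L^{-k'}=cRL^{-k'}$. ∎

### A.5. Proof of Theorem 2

If $\xi_{m-1}=\xi_m$, then $m\ge2$ and $\xi_m$ is a fixed point of $1+\phi$. In that case $r^*<1/2$, and Theorem 3(b) applies. So assume $\xi_{m-1}<\xi_m$. Put $R=T^{1/\xi_m}$. We may assume that regret is at most $R$ throughout $\mathcal N_T$.

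Let $\tau_i$ be the number of periods before the $i$th price change, with $\tau_0=0$ and $\tau_i=\infty$ if that change never occurs. Let $P_i=p_{\tau_i+1}$. We will choose increasing positive integers $k_i$, independent of $T$ and of the policy, and set
$$\delta_i^2=R^{1-\xi_i}L^{-k_i},\qquad t_0=0,\qquad t_{i+1}=\lceil R^{\xi_i}L^{k_i+2}\rceil.$$
Then $t_m\le T/2$ and $t_{i+1}-t_i\ge LR/\delta_i^2$.

We prove by induction that, for $i=0,\dots,m$, there are a padded $I_i$ and a constant $c_i>0$ with
$$\mathbb P_{I_i}\big(\tau_i\le t_i,\ |P_i-p^*(I_i)|\ge\delta_i\big)\ge c_i. \tag{17}$$
At $i=m$ no change remains, so the regret under $I_m$ is at least $cT\delta_m^2=cRL^{-k_m}$. This proves the theorem.

A poor price must be abandoned by the next deadline. Precisely, for $i<m$ and every $J\in\mathcal N_T$,
$$\mathbb P_J\big(\tau_i\le t_i,\ |P_i-p^*(J)|\ge\delta_i/2,\ \tau_{i+1}>t_{i+1}\big)\le C/L. \tag{18}$$
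Indeed, on this event the periods $t_i+1,\dots,t_{i+1}$ cost at least $cLR$, while the expected total loss is at most $R$.

**Step 1: The initial price.** Apply (12) to $\bar I$ with $\lambda=\log L$ and $\epsilon=L^{-k_*-2}$. By (13), the two optimal prices are at least $2\delta_0$ apart for a suitable $k_0$. The law of $P_0$ is the same under both instances. So (17) holds for one of them, with $c_0=1/2$.

**Step 2: From $i$ to $i+1$, when $i\ge1$ or $a_0\le1$.** In these cases $\xi_{i+1}=1+\phi(\xi_i)$. By (17) and (18),
$$\mathbb P_{I_i}(\tau_{i+1}\le t_{i+1})\ge c_i-C/L.$$
Apply Lemma 5 to $I_i$ with $\xi=\xi_i$ and $k=k_i+3$. For a suitable $k_{i+1}$, it gives an instance $J$ whose optimal price is at least $2\delta_{i+1}$ from that of $I_i$. The two laws through period $t_{i+1}$ differ by at most $1/L$ in total variation.

On $\{\tau_{i+1}\le t_{i+1}\}$, the price $P_{i+1}$ is at least $\delta_{i+1}$ from one of the two optima. Thus (17) holds for $I_i$ or $J$, with $c_{i+1}=c_i/3$.

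**Step 3: From 0 to 1, when $a_0>1$.** Here $\gamma_0=1/a_0$. We use the fact that all data before the first change come from a single price $q$, which may be random. Write $I_0=(z,w)$, let $p^*,r^*,\psi,A_1,A_2$ be as in Lemma 3, and put $v(q)=\psi(p^*)-\psi(q)$.

*Excluding an exceptional first price.* We first arrange that the set
$$Q=\big\{q:\ |q-p^*|\ge\delta_0,\ \ |A_1+A_2v(q)|\ge c\beta\big\},\qquad\beta=\kappa/L^2,$$
contains $P_0$ with probability at least $c_0/2$. If $(h+b)y^*=0$, then $A_2=0$ and this already holds.

Otherwise, consider adding
$$\beta\,s^\ell(1-s)^2(s-1+r^*)^{y^*+1}$$
to $W$. The result is a padded instance with the same mean. By (5), $H'_{y^*}(r^*)$ is unchanged, while $H''_{y^*}(r^*)$ changes by
$$\beta\,y^*(y^*+1)(1-r^*)^\ell(r^*)^{y^*+1}.$$
The first-order condition and Lemma 1(d) show that $p^*$ is still optimal. So $A_1$ is unchanged, and the new coefficient $A_2'$ satisfies $|A_2'-A_2|\ge c\beta$. For every $v$,
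$$A_2'(A_1+A_2v)-A_2(A_1+A_2'v)=A_1(A_2'-A_2).$$
Hence at least one of $|A_1+A_2v|$ and $|A_1+A_2'v|$ is at least $c\beta$. One of the two instances therefore has the required property, and we call it $I_0=(z,w)$.

*Pairs that agree at the first price.* Let $\epsilon=R^{-\gamma_0/2}L^{-j}$ with $j$ a large constant. Let $\lambda=\frac{\gamma_0}{2}\log R$ and $U=\max_qu(q)$. For $0\le u\le2U$, Lemma 4 defines padded instances
$$J_u^-=(z,w^u),\qquad J_u^+=(z+\epsilon,w^u).$$
By Lemmas 1(a) and 4(b), their profit functions are within $C\epsilon$ of $G_{I_0}$ in $\|\cdot\|$. Their optimal prices are therefore within $C\epsilon\le\delta_0/2$ of $p^*$.

Fix $q\in Q$ and $u\in[0,U]$, and pair $J_u^-$ with $J^+_{u+u(q)}$. By Lemmas 3 and 4(b), their price derivatives at $(p^*,y^*)$ differ by
$$\epsilon\big(A_1+A_2v(q)\big)+O(\epsilon^2+\epsilon e^{-c\lambda}).$$
Moving the evaluation point to $p^*(J_u^-)$ changes this difference by $O(\epsilon^2)$. Both $\epsilon$ and $e^{-c\lambda}$ are polynomially small in $T$, whereas $\beta$ is of order $L^{-10}$. So the two optimal prices are at least $c\beta\epsilon\ge2\delta_1$ apart, for a suitable $k_1$.

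By Lemma 4(c), both count laws at price $q$ have divergence at most
$$L^C\epsilon^2e^{-2\lambda(a_0-1-C/L)}\le L^{C'-2j}/R$$
from the same law $(e^{-u}r(q,z))\circ w$. For large $j$, the laws of $t_1$ independent counts at $q$ thus differ by at most $1/2$ in total variation.

*Averaging over the first price.* Let $E(J)$ be the event that $\tau_1>t_1$ or $|P_1-p^*(J)|\ge\delta_1$. Given $P_0=q$, it is determined by the internal randomness and $t_1$ independent counts at $q$. For each pair, at least one of the two events must occur. Their conditional probabilities, each under its own instance, therefore sum to at least $1/2$.

Integrate over $u\in[0,U]$ and enlarge both ranges of integration. For every $q\in Q$,
$$\int_0^{2U}\sum_{\pm}\mathbb P_{J_u^\pm}\big(E(J_u^\pm)\mid P_0=q\big)\,du\ge\frac U2.$$
The instances in this integral do not depend on $q$. Integrating against the law of $P_0$ on $Q$, we find one of them, $J$, with
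$$\mathbb P_J\big(P_0\in Q,\ E(J)\big)\ge c_0/16.$$
By (18), the part of this event on which $\tau_1>t_1$ has probability $O(1/L)$. So (17) holds with $I_1=J$ and $c_1=c_0/20$. This completes the induction. ∎

### A.6. Proof of Theorem 4

Lemmas 1 and 3 and inequalities (10), (14) and (16) use $\ell\ge1$ only to bound $\mu$ from below. They remain valid here. Inequality (10) requires only that $p-p^l\ge c$ and $d_p,d_{p^l}\le\Lambda\eta_0$.

For the upper bound, charge $p^l$ and then $p^h$ for $\lceil\sqrt T\rceil$ periods each, at level $y^l$. Afterwards use the optimum of a regular instance that fits both stages. With probability $1-O(T^{-3})$, (10) bounds its error by $C\sqrt L\,T^{-1/4}$. Lemma 1(b) gives regret $O(\sqrt T\,L)$.

For the lower bound, form $\tilde I$ from $I^0$ as in (12), with $\epsilon=T^{-1/4}$. Since $\ell=0$, it is now a valid instance in $\mathcal N_T(I^0)$. By Lemma 3, the two optimal prices are at least $c\epsilon$ apart. If $R_{I^0}(T)\le c'\sqrt T$ for a small enough constant $c'$, then (14) and Pinsker's inequality bound the total variation by $1/2$. Inequality (16) then gives regret at least $c\sqrt T$ on one of the two instances. ∎
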